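\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\bX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\bm}{\mathbf m}
\newcommand{\bp}{\mathbf p}
\newcommand{\hp}{\hat\pi}

\begin{document}

\title{A global maximum principle for forward-backward mean-field delayed systems under arbitrary partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider infinite horizon control of forward-backward mean-field equations with delay and jumps. The control set and the subfiltration available to the controller are arbitrary. For Lipschitz $C^1$ coefficients satisfying an explicit discount condition, we prove that the adjoint equations are uniquely solvable and that the transversality conditions hold. Suppose also that the generator and the running reward do not depend on the jump integrand, and that the gradients in the backward variables are Lipschitz. We then compute the exact first variation of the performance when the whole future strategy is changed on rare observable events. This gives a necessary condition which is global in the strategy and holds off the atoms of the information. It contains a new term, a sum over the atoms of the conditional law of the controller's signal. A recursive utility problem shows that this term cannot be dropped, and that the condition rejects controls which no needle variation improves.
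\end{abstract}

\noindent\textsf{Keywords: Stochastic maximum principle; Mean-field; Delay; Recursive utility; Partial information; Infinite horizon.}

\smallskip
\noindent\textsf{2020 Mathematics Subject Classification: 93E20; 49N80; 60H10; 34K50.}

\section{Introduction}

A mean-field equation describes one member of a large population whose members interact through an average. A delay appears when decisions take time to act, and a backward equation appears when preferences are given by a recursive utility \cite{DE}. Agram and R\o se \cite{AR}, following \cite{AO}, combined these features on an infinite horizon, with jumps and partial information. Their necessary maximum principle states that the conditional expectation of $\partial H/\partial u$ vanishes. It uses small perturbations of the control. The existence of the adjoint processes, two transversality conditions and the differentiability of the backward state are among its hypotheses.

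Later work has replaced stationarity by pointwise conditions of the type of Peng \cite{Peng}. See \cite{Hu} for recursive utilities, \cite{HM} for mean-field forward-backward systems with jumps, \cite{MSWZ,GMW,Li} for delays, \cite{MMT} for controlled jumps and \cite{ZS} for an infinite horizon. These conditions come from changing the control during a short time.

The closest results to ours are those of Pfeiffer \cite{Pf} and H\"ofer and Soner \cite{HS}. They change the control for all time on an event of small probability, and show that a mean-field optimum is a global optimum of a problem without mean field. We take this idea from them. They treat forward systems under full information, with the law entering the costs or constraints; \cite{HS} also allows a law-dependent drift under an invertibility condition. In both papers the event is decided by a coin tossed at the start.

A partially informed controller may have no such coin and must use what has been observed. Under a recursive utility this changes the answer. The observation can be partly foreseen in the full filtration, and the generator reacts nonlinearly to the forecast before the control changes. We determine this effect for every subfiltration. Our main result, Theorem \ref{main}, says that an optimal control satisfies
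\[
\E\Big[1_D\Big(\lambda(t)\,\Delta Y(t)+\int_t^\infty\Delta F(s)\,ds\Big)\Big]
+\E\int_0^t\sum_x\mathcal R\big(s,y^x(s),z^x(s)\big)\,ds\le0
\]
against every strategy that departs from it after time $t$. Here $D$ is an observable event outside the atoms of the information. The increments are computed with the mean field frozen, and $F$ is the running reward plus a price for the mean field. The sum runs over the values $x$ of the controller's signal that have positive probability given $\F_s$. Each $(y^x,z^x)$ solves a nonlinear backward equation, and $\mathcal R$ is the Weierstrass excess of the Hamiltonian. To our knowledge this condition is new even without mean field and delay.

We replace the hypotheses of \cite{AR} at infinity by a discount condition on the coefficients, which is no restriction on a finite horizon. Under it we prove existence of the adjoint processes and transversality, and recover the stationarity condition of \cite{AR}. Theorem \ref{main} needs in addition that $f$ and $g$ do not depend on the jump integrand, and that the gradients in $(y,z)$ are Lipschitz. These two restrictions are removed in Proposition \ref{atomless}, for information that is atomless at all positive times. Section 4 applies the theorem to a consumption problem.

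\section{Infinite horizon mean-field control problem}

Let $B$ be a finite-dimensional Brownian motion and $N$ an independent Poisson random measure with L\'evy measure $\nu$ on $\R_0$. Put $\tilde N(dt,de)=N(dt,de)-\nu(de)dt$, and let $\{\F_t\}$ be the augmented filtration of $B$ and $N$. The controller's information is any filtration $\mathbb G=\{\G_t\}$ with $\G_t\subset\F_t$. The control set $U$ is any measurable space. The state equations on $[0,\infty)$ are
\begin{equation}\label{sys}
\begin{aligned}
dX(t)&=b(t,\bX,m,\pi)dt+\sigma(t,\bX,m,\pi)dB(t)+\int_{\R_0}\gamma(t,\bX,m,\pi,e)\tilde N(dt,de),\\
dY(t)&=-g(t,\bX,m,Y,n,Z,K,\pi)dt+Z(t)dB(t)+\int_{\R_0}K(t,e)\tilde N(dt,de),\\
m(t)&=\E[\Phi(t,\bX(t),\pi(t))],\qquad n(t)=\E[\Psi(t,\bX(t),Y(t),\pi(t))].
\end{aligned}
\end{equation}
Here $X$ is $\R^d$-valued and equals a given deterministic c\`adl\`ag path on $[-\delta,0]$, and $Y$ is real. The functions $\Phi,\Psi$ take values in a separable Hilbert space. Moreover
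\[
\bX(t)=\Big(\int_{[-\delta,0]}X(t+s)\mu_i(ds)\Big)_{0\le i\le M},
\]
where $\mu_0$ is the Dirac measure at $0$ and the other $\mu_i$ are finite signed measures. The coefficients may be random. In stochastic integrals we use predictable versions.

We write $w=(\bx,m,y,n,z,k)$ with $\bx=(x_0,\dots,x_M)$ and $k\in L^2(\nu)$, and correspondingly $W=(\bX,m,Y,n,Z,K)$. We also put $\bm=(m,n)$ and $\Xi=(b,\sigma,\gamma,g,\Phi,\Psi)$. All coefficients are regarded as functions of $(t,w,u)$, with $\gamma$ valued in $L^2(\nu;\R^d)$. A dot denotes the relevant scalar product.

Fix $\beta\in\R$. Let $L^2_\beta$ be the space of predictable processes with
\[
\|\varphi\|_\beta^2=\E\int_0^\infty e^{-2\beta t}|\varphi(t)|^2dt<\infty .
\]
Its dual is $L^2_{-\beta}$. A solution of \eqref{sys} is required to satisfy $W\in L^2_\beta$.

\subsection{The optimization problem}

The set $\mathcal A_{\mathbb G}$ of admissible controls consists of the $\mathbb G$-predictable $U$-valued $\pi$ with $\Xi(\cdot,0,\pi)\in L^2_\beta$ and $f(\cdot,0,\pi)\in L^1(dt\otimes P)$. We maximize
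\[
J(\pi)=\E\int_0^\infty f(t,W(t),\pi(t))\,dt+h(Y(0)).
\]
Assumptions (I) and (II) are in force throughout.

\medskip\noindent\textbf{Assumption (I)}
\begin{enumerate}
\item[i)] $\Xi$ and $f$ are jointly measurable, predictable in $(t,\omega)$ and $C^1$ (Fr\'echet) in $w$. Also $h\in C^1(\R)$.
\item[ii)] $\Xi$ is uniformly Lipschitz in $w$. The Lipschitz constants of $\Phi$ and $\Psi$ are normalized to be at most $1$.
\item[iii)] $|\nabla_wf|\le Ce^{-\beta't}$ for some $\beta'>\beta$.
\end{enumerate}

\noindent\textbf{Assumption (II)} There are $c_0,\rho\in\R$ and $T_0,c_1,c_2,c_3\ge0$ such that, for $t>T_0$, the increments between any two values of $w$ satisfy
\begin{align*}
2\Delta x_0\cdot\Delta b+|\Delta\sigma|^2+|\Delta\gamma|^2&\le c_0|\Delta x_0|^2+c_1(|\Delta\bx|^2+|\Delta m|^2),\\
\Delta y\,\Delta g&\le-\rho|\Delta y|^2+|\Delta y|\big(c_2|\Delta n|+c_3|\Delta(z,k)|\big),
\end{align*}
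the second whenever $\Delta\bx=0$ and $\Delta m=0$. With $C_\beta^2=\sum_i(\int e^{\beta s}|\mu_i|(ds))^2$,
\[
\tfrac12c_0+c_1C_\beta^2<\beta<\rho-c_2-\tfrac12c_3^2 .
\]

\begin{example}
\begin{enumerate}
\item The infinite horizon system of \cite{AR} has $\Phi=\bx$ and $\Psi=y$. Its bounded $\nabla f$ corresponds to $\beta<\beta'=0$.
\item Consider a finite horizon $T$, with $d=1$, $Y(T)=aX(T)$ and a terminal reward $h_2(X(T),\E[\psi(X(T))])$, where $h_2,\psi$ are Lipschitz and $C^1$. For $t>T$ put $b=\sigma=\gamma=0$, $\Phi=\psi(x_0)$, $g=ax_0-y$ and $f=h_2(x_0,m)1_{(T,T+1]}$. Then (II) holds with $\beta=1/2$.
\end{enumerate}
\end{example}

We shall often use the following fact. If an It\^o process $\eta$ and its three coefficients belong to $L^2_\beta$, then $e^{-2\beta t}\E|\eta(t)|^2$ is integrable and has an integrable derivative. Hence
\begin{equation}\label{decay}
e^{-2\beta t}\E|\eta(t)|^2\to0\qquad(t\to\infty).
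\end{equation}

A \emph{disturbance} is a process $\varphi\in L^2_\beta$ with the same six components as $\Xi$, the last two being deterministic. The disturbed system is \eqref{sys} with $\Xi+\varphi$ in place of $\Xi$. The next lemma uses the classical method of exponential weights; see \cite{Pardoux}.

\begin{lemma}\label{wp}
For each $\pi\in\mathcal A_{\mathbb G}$ and each $\varphi$, the disturbed system has a unique solution. The solutions for two disturbances satisfy
\begin{equation}\label{stab}
\|\Delta W\|_\beta+|\Delta Y(0)|\le C\|\Delta\varphi\|_\beta ,
\end{equation}
with $C$ independent of $\pi$.
\end{lemma}

\begin{proof}
On bounded intervals the forward equation has a unique solution by Picard iteration. Let $\|\cdot\|_T$ be the $L^2(\Omega\times[0,T])$ norm with weight $\varpi(t)=e^{-2\beta t-R(t\wedge T_0)}$, where $R\ge0$. For $-t\le s\le0$ we have $\varpi(t)\le e^{2\beta s}\varpi(t+s)$. So Minkowski's inequality gives $\|\Delta\bX\|_T\le C_\beta\|\Delta X\|_T$ for every $T$. Also $|\Delta m|\le\E|\Delta\bX|+|\Delta\varphi|$.

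On $[0,T_0]$ the first inequality in (II) holds with a larger $c_1$. It\^o's formula for $\varpi|\Delta X|^2$ therefore gives
\begin{multline*}
(2\beta-c_0-2c_1C_\beta^2)\|\Delta X\|_T^2+(R-C_1)\|\Delta X\|^2_{T\wedge T_0}\\
\le C\big(\|\Delta X\|_T+\|\Delta\varphi\|_T\big)\|\Delta\varphi\|_T,
\end{multline*}
with $C_1$ independent of $R$. Take $R=C_1$ and let $T\to\infty$. This proves \eqref{stab} for $(\bX,m)$. The path $X(0)(1-t)^+$ solves the forward equation for a suitable disturbance, so comparison with it shows that $(\bX,m)\in L^2_\beta$.

For the backward equation use the weight $e^{-2\beta t+R(t\wedge T_0)}$, and denote the norm on $[0,\infty)$ by $\|\cdot\|$. We have $|\Delta n|\le\E|\Delta Y|+\E|\Delta\bX|+|\Delta\varphi|$. For $\epsilon\in(0,1)$ and $R$ large, It\^o's formula, \eqref{decay} and Young's inequality give
\[
|\Delta Y(0)|^2+\epsilon\|\Delta(Z,K)\|^2+\Big(2\rho-2\beta-2c_2-\frac{c_3^2}{1-\epsilon}\Big)\|\Delta Y\|^2\le C\|\Delta Y\|\,\|\Delta\varphi\|_\beta .
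\]
The bracket is positive for small $\epsilon$, which proves \eqref{stab} and uniqueness.

For existence, solve the Lipschitz backward equation on $[0,T]$ with $Y(T)=0$ by the usual contraction, and set $(Y,n,Z,K)=0$ after $T$. This solves the system for a disturbance that tends to $\varphi$ in $L^2_\beta$ as $T\to\infty$. By \eqref{stab} these processes converge, and the limit is a solution.
\end{proof}

\subsection{The Hamiltonian and the adjoint equations}

Fix $\hp\in\mathcal A_{\mathbb G}$, with solution $\hat W$. A hat on a function means evaluation at $(t,\hat W(t),\hp(t))$, and $\nabla$ is the derivative in $w$. For $\bp=(p,q,r,\lambda,\theta)$, with $\theta=(\theta_m,\theta_n)$ deterministic, define
\[
H(t,w,u)=f+\bp(t)\cdot\Xi=f+p\cdot b+q\cdot\sigma+r\cdot\gamma+\lambda g+\theta_m\cdot\Phi+\theta_n\cdot\Psi .
\]
The adjoint equations are
\begin{equation}\label{adj}
\begin{aligned}
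dp(t)&=-\E[\Upsilon(t)|\F_t]dt+q(t)dB(t)+\int_{\R_0}r(t,e)\tilde N(dt,de),\\
d\lambda(t)&=\hat H_y(t)dt+\hat H_z(t)dB(t)+\int_{\R_0}\hat H_k(t,e)\tilde N(dt,de),\\
\lambda(0)&=h'(\hat Y(0)),\qquad \theta(t)=\E[\hat H_{\bm}(t)],
\end{aligned}
\end{equation}
where $\Upsilon(t)=\sum_i\int\hat H_{x_i}(t-s)\mu_i(ds)$. When $\Phi=\bx$ and $\Psi=y$, eliminating $\theta$ gives the equations of \cite{AR}.

The \emph{linearized system} is the disturbed system with coefficients $w\mapsto\nabla\hat\Xi(t)w$ and zero initial path. It satisfies (I) and (II). We solve \eqref{adj} by transposition, in the spirit of \cite{LZ}.

\begin{lemma}\label{adjoint}
The system \eqref{adj} has a unique solution $\bp\in L^2_{-\beta}$. If $\mathcal W$ solves the linearized system with disturbance $\varphi$, then
\begin{equation}\label{dual}
\E\int_0^\infty\nabla\hat f\cdot\mathcal W\,dt+h'(\hat Y(0))\mathcal Y(0)=\E\int_0^\infty\bp\cdot\varphi\,dt .
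\end{equation}
Moreover $\E[p(T)\cdot\mathcal X(T)]\to0$ and $\E[\lambda(T)\mathcal Y(T)]\to0$ as $T\to\infty$. The same limits hold for the states of any admissible control.
\end{lemma}

\begin{proof}
By Lemma \ref{wp}, the left side of \eqref{dual} is a bounded linear functional of $\varphi$. So exactly one $\bp\in L^2_{-\beta}$ with deterministic $\theta$ satisfies \eqref{dual}. We show that \eqref{dual} is equivalent to \eqref{adj}.

Call $\mathcal W\in L^2_\beta$ a test process if its mean-field part $\bm'$ is deterministic, $\mathcal X=0$ on $[-\delta,0]$, and
\[
d\mathcal X=\alpha_1dt+\alpha_2dB+\int\alpha_3\,d\tilde N,\qquad d\mathcal Y=-\alpha_4dt+\mathcal ZdB+\int\mathcal K\,d\tilde N,
\]
with $\alpha=(\alpha_1,\dots,\alpha_4,\bm')\in L^2_\beta$. These are exactly the solutions of the linearized system, for $\varphi=\alpha-\nabla\hat\Xi\,\mathcal W$ with expectations taken in the last two components. Thus \eqref{dual} is equivalent to
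\begin{equation}\label{test}
\E\int_0^\infty\nabla\hat H\cdot\mathcal W\,dt+h'(\hat Y(0))\mathcal Y(0)=\E\int_0^\infty\bp\cdot\alpha\,dt
\end{equation}
for all test processes. By Fubini's theorem, the $\bx$-part of the first term is $\E\int\Upsilon\cdot\mathcal X\,dt$. By Minkowski's inequality, $\E[\Upsilon|\F_\cdot]\in L^2_{-\beta}$. It\^o's formula and \eqref{decay} now show that \eqref{adj} implies \eqref{test}.

Conversely, assume \eqref{test}. Test processes consisting of $\bm'$ alone give the equation for $\theta$. Fix $R>|\beta|$. Lemma \ref{wp}, with $-\beta$ in place of $\beta$, gives solutions in $L^2_{-\beta}$ of
\begin{align*}
dp'&=-(\E[\Upsilon|\F_t]+Rp-Rp')dt+q'dB+\int r'd\tilde N,\\
d\lambda'&=(\hat H_y+R\lambda-R\lambda')dt+\hat H_zdB+\int\hat H_k\,d\tilde N,\qquad\lambda'(0)=h'(\hat Y(0)).
\end{align*}
Take arbitrary $\alpha_0,\alpha_2,\alpha_3\in L^2_\beta$, and let $\mathcal X$ be the test process with $\alpha_1=\alpha_0-R\mathcal X$. It\^o's formula and \eqref{test} give, respectively,
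\begin{align*}
\E\int(\Upsilon+Rp)\cdot\mathcal X\,dt&=\E\int(p'\cdot\alpha_0+q'\cdot\alpha_2+r'\cdot\alpha_3)dt\\
&=\E\int(p\cdot\alpha_0+q\cdot\alpha_2+r\cdot\alpha_3)dt .
\end{align*}
Hence $(p',q',r')=(p,q,r)$. Next let $(\mathcal Y,\mathcal Z,\mathcal K)$ be the test process with $\alpha_4=\alpha_0-R\mathcal Y$, for an arbitrary scalar $\alpha_0\in L^2_\beta$. The same two identities give $\E\int\lambda'\alpha_0\,dt=\E\int\lambda\alpha_0\,dt$, so $\lambda'=\lambda$. This proves \eqref{adj}. The limits follow from \eqref{decay} for $\beta$ and $-\beta$.
\end{proof}

\subsection{The frozen system}

For deterministic $\bm\in L^2_\beta$, let $\bar W^{\pi,\bm}$ solve the first two lines of \eqref{sys} with $(m,n)=\bm$ prescribed. Lemma \ref{wp} applies to this \emph{frozen system}. Define
\begin{align*}
F(t,w,u)&=f(t,w,u)+\theta(t)\cdot(\Phi,\Psi)(t,w,u),\\
L(\pi,\bm)&=\E\int_0^\infty\big[F(t,\bar W^{\pi,\bm},\pi)-\theta\cdot\bm\big]dt+\lambda(0)\bar Y^{\pi,\bm}(0),\\
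\mathcal E(t,w,u)&=H(t,w,u)-\hat H(t)-\nabla\hat H(t)\cdot(w-\hat W(t)).
\end{align*}
We write $\bar W^\pi$ and $L(\pi)$ when $\bm=\hat\bm$. The solution of \eqref{sys} itself is denoted by $W^\pi$.

\begin{lemma}\label{excess}
For all $\pi\in\mathcal A_{\mathbb G}$ and all $\bm$,
\begin{align}
L(\pi,\bm)-L(\hp)&=\E\int_0^\infty\mathcal E(t,\bar W^{\pi,\bm},\pi)\,dt,\label{idL}\\
J(\pi)-J(\hp)&=\E\int_0^\infty\mathcal E(t,W^{\pi},\pi)\,dt\notag\\
&\quad+h(Y^\pi(0))-h(\hat Y(0))-\lambda(0)(Y^\pi(0)-\hat Y(0)).\label{idJ}
\end{align}
\end{lemma}

\begin{proof}
Put $\bar W=\bar W^{\pi,\bm}$ and $\Delta=\bar W-\hat W$. Then $\Delta$ solves the linearized system. Its disturbance is $\Xi(\bar W,\pi)-\hat\Xi-\nabla\hat\Xi\,\Delta$, except that in the last two components we take expectations and subtract $\E[(\Phi,\Psi)(\bar W,\pi)]-\bm$. Inserting this in \eqref{dual} gives \eqref{idL}. Taking for $\bm$ the mean field of $W^\pi$ gives \eqref{idJ}.
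\end{proof}

Note the bound
\begin{equation}\label{dom}
|\nabla H(t,w,u)|\le C(e^{-\beta't}+|\bp(t)|),
\end{equation}
whose right side belongs to $L^2_{-\beta}$.

\section{A necessary maximum principle}

We first recover the condition of \cite{AR}, now with no hypothesis on the adjoint or derivative processes.

\begin{proposition}\label{stat}
Let $U$ be a convex subset of a Euclidean space, and let (I) hold with $(w,u)$ in place of $w$. If $\pi\in\mathcal A_{\mathbb G}$ and $\eta=\pi-\hp\in L^2_\beta$, then
\[
\frac d{d\epsilon}J(\hp+\epsilon\eta)\Big|_{\epsilon=0+}=\E\int_0^\infty\hat H_u\cdot\eta\,dt .
\]
If $\hp$ is optimal, then for a.e.\ $t$, almost surely, $\E[\hat H_u(t)|\G_t]\cdot(u-\hp(t))\le0$ for all $u\in U$.
\end{proposition}

\begin{proof}
By \eqref{stab}, $W^{\hp+\epsilon\eta}-\hat W$ and the change in $Y(0)$ are $O(\epsilon)$. The derivative follows from \eqref{idJ}, the mean value formula and dominated convergence, using \eqref{dom} for the derivative in $(w,u)$.

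Take $\pi=u$ on a $\mathbb G$-predictable set on which $t$ and $\hp$ are bounded, and $\pi=\hp$ elsewhere. Letting $u$ run through a countable dense set gives the inequality with $\G_{t-}$. Since $L^2(\F_\infty)$ is separable, $\G_{t-}=\G_t$ up to null sets for all but countably many $t$.
\end{proof}

We now turn to large changes of the control, with $U$ arbitrary. For $\pi\in\mathcal A_{\mathbb G}$, $t>0$ and $A\in\G_t$, let $\pi^{t,A}$ equal $\pi$ on $(t,\infty)\times A$ and $\hp$ elsewhere. This control is admissible. By locality and uniqueness, its frozen solution has the following form:
\begin{itemize}
\item after time $t$ it equals $\bar W^{\pi^{t,\Omega}}$ on $A$, and $\hat W$ off $A$;
\item up to time $t$ its forward part is $\hat\bX$.
\end{itemize}

\medskip\noindent\textbf{Assumption (III)} The functions $f$ and $g$ do not depend on $k$. The gradients of $f,g,\Psi$ in $(y,z)$ are uniformly Lipschitz in $(y,z)$.

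\subsection{The derivative processes}

In this subsection we assume (III). Fix $t>0$ and $\pi\in\mathcal A_{\mathbb G}$ with $\pi=\hp$ on $[0,t]$. Put
\begin{equation}\label{Q}
\xi=\bar Y^\pi(t)-\hat Y(t),\qquad Q_t(\pi)=\lambda(t)\xi+\int_t^\infty\big[F(s,\bar W^\pi,\pi)-\hat F(s)\big]ds .
\end{equation}
For $v=(y,z)$, let $\hat W+v$ denote $\hat W$ with $v$ added to $(\hat Y,\hat Z)$. Set
\[
G(s,v)=g(s,\hat W+v,\hp)-\hat g(s),\qquad\mathcal R(s,v)=\mathcal E(s,\hat W+v,\hp).
\]
For $\eta\in L^2(\F_t)$, let $v[\eta]=(y,z)$ be given by the backward equation
\begin{equation}\label{past}
dy(s)=-G(s,y,z)ds+z\,dB(s)+\int_{\R_0}k\,\tilde N(ds,de),\qquad y(t)=\eta .
\end{equation}
On $[0,t]$, the frozen solution for $\pi^{t,A}$ has $(Y,Z)=(\hat Y,\hat Z)+v[1_A\xi]$. It\^o's formula gives
\[
\lambda(0)y(0)=\E[\lambda(t)\eta]+\E\int_0^t(\lambda G-\hat H_yy-\hat H_z\cdot z)\,ds .
\]
Consequently
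\begin{equation}\label{split}
L(\pi^{t,A})-L(\hp)=\E[1_AQ_t(\pi)]+\E\int_0^t\mathcal R(s,v[1_A\xi](s))\,ds .
\end{equation}

The function $\theta_n=\E[\hat f_n+\lambda\hat g_n]$ is bounded on $[0,t]$. So $\lambda$ solves there a linear Brownian equation with bounded coefficients, and $\lambda^*=1+\sup_{s\le t}|\lambda(s)|$ has all moments. By (III), $\mathcal R(s,\cdot)$ is Lipschitz with constant $C\lambda^*$, and
\begin{equation}\label{Rb}
|\mathcal R(s,v)|\le C\lambda^*\min(|v|,|v|^2)\le C\lambda^*|v|^{3/2}.
\end{equation}

\subsubsection{Signals and forecasts}

A \emph{signal} is a $\G_t$-measurable $\chi:\Omega\to[0,1]$ with $P(\chi=x)=0$ for every $x<1$. Its \emph{domain} is $D=\{\chi<1\}$. An atomless probability space carries a uniform random variable. Hence every event of $\G_t$ that avoids the atoms of $\G_t$ is the domain of a signal.

Let $\kappa_s$ be the conditional law of $\chi$ given $\F_s$, restricted to $[0,1)$. Although $\kappa_0$ has no atoms, $\kappa_s$ may have many.

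A \emph{forecast} is a pair $(s_j,\zeta_j)$, where $0\le s_j<t$ and $\zeta_j$ is $\F_{s_j}$-measurable with values in $[0,1)$. A countable family of forecasts is \emph{complete} if for a.e.\ $s<t$, almost surely, every atom of $\kappa_s$ equals some $\zeta_j$ with $s_j\le s$.

\begin{lemma}\label{complete}
Every signal has a complete family of forecasts.
\end{lemma}

\begin{proof}
For $\tau<t$ and rational $\alpha\in(0,1)$, consider $\inf\{x<1:\kappa_\tau([0,x])\ge\alpha\}$, taken as $0$ if the set is empty. These quantiles are $\F_\tau$-measurable, and they include all atoms of $\kappa_\tau$. Let $\mathcal Z_\tau$ be their set of values. We use the quantiles for all rational $\tau$ as forecasts.

Put $\phi(s)=\E\sum_x\kappa_s(\{x\})^2$. For $\tau<s$ and $\F_\tau$-measurable $\zeta$ we have $\E[\kappa_s(\{\zeta\})|\F_\tau]=\kappa_\tau(\{\zeta\})$. Jensen's inequality, applied to the distinct elements of $\mathcal Z_\tau$, gives
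\[
\E\sum_{x\notin\mathcal Z_\tau}\kappa_s(\{x\})^2\le\phi(s)-\phi(\tau).
\]
So $\phi$ is nondecreasing. At each continuity point $s$ of $\phi$, let rational $\tau$ increase to $s$ to obtain the claim.
\end{proof}

Given a complete family, let $N_j(s)$ be the event that $\zeta_j\ne\zeta_i$ for all $i<j$ with $s_i\le s$. Define
\begin{equation}\label{Pi}
\Pi_t(\pi,\chi)=\sum_j\E\int_{s_j}^t1_{N_j(s)}\,\mathcal R\big(s,v[1_{\{\chi=\zeta_j\}}\xi](s)\big)\,ds .
\end{equation}
The events $N_j(s)$ ensure that each value is counted once. A value that is not an atom of $\kappa_s$ contributes nothing after time $s$, since the corresponding solution of \eqref{past} then vanishes. Thus \eqref{Pi} is the precise form of the sum over $x$ in the introduction.

\subsubsection{Estimates for the backward state}

Let $\mathcal D_l$ be the partition of $[0,1)$ into half-open intervals of length $2^{-l}$. For $I\in\mathcal D_l$ put
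\[
A_I=\{\chi\in I\},\qquad v^I=(y^I,z^I)=v[1_{A_I}\xi].
\]
For any finite measure on $[0,1)$, the largest mass of an interval of $\mathcal D_l$ decreases to the largest mass of a point. In particular $\max_IP(A_I)\to0$.

\begin{lemma}\label{cells}
There is a constant $C$, independent of $l$, such that
\begin{equation}\label{L1}
\sum_{I\in\mathcal D_l}\sup_{s\le t}\E|y^I(s)|\le C .
\end{equation}
For every measurable random subfamily $\mathcal I(s)$ of $\mathcal D_l$,
\begin{multline}\label{sub}
\E\int_0^t\sum_{I\in\mathcal I(s)}|\mathcal R(s,v^I)|\,ds\\
\le C\Big(\E\int_0^t\lambda^*\,\E[|\xi|^{3/2}|\F_s]\max_{I\in\mathcal I(s)}\kappa_s(I)^{1/5}ds\Big)^{1/4}.
\end{multline}
\end{lemma}

\begin{proof}
\emph{Step 1.} We begin with an estimate of the type of \cite{BDHPS}. For $1<a<2$ put $S_a(v)=|y|^a+|y|^{a-2}|z|^2$. The last term is read as $0$ if $z=0$, and as $\infty$ if $y=0\ne z$. We claim that $v=v[\eta]$ satisfies
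\begin{equation}\label{Lp}
|y(s)|^a+\E\Big[\int_s^tS_a(v)\,d\tau\Big|\F_s\Big]\le C_a\,\E[|\eta|^a|\F_s].
\end{equation}
Let $\psi(y)=(y^2+\epsilon)^{a/2}$. Then $\psi''\ge a(a-1)(y^2+\epsilon)^{a/2-1}$. Since $|G|\le C(|y|+|z|)$, we have
\[
|\psi'G|\le\tfrac14\psi''|z|^2+C'\psi
\]
with $C'$ independent of $\epsilon$. Apply It\^o's formula to $e^{(C'+1)s}\psi(y(s))$. The jump correction is nonnegative by convexity. The stochastic integrals are martingales, because $\psi'$ has linear growth and $\sup|y|\in L^2$. Taking conditional expectations and letting $\epsilon\downarrow0$ gives \eqref{Lp}.

\emph{Step 2.} Write $S=S_{3/2}$ and $V(s)=\sum_I\int_0^sS(v^I)\,d\tau$. The events $A_I$ are disjoint, so \eqref{Lp} gives
\[
\E[V(t)-V(s)|\F_s]\le C\,\E[|\xi|^{3/2}|\F_s].
\]
By right continuity this holds for all $s$ simultaneously. We use the Garsia--Neveu lemma \cite[VI.99]{DM}: if $V$ is continuous, adapted and increasing, $V(0)=0$, and $\E[V(t)-V(\tau)|\F_\tau]\le\E[\eta|\F_\tau]$ for all stopping times $\tau\le t$, then $\|V(t)\|_{L^a}\le a\|\eta\|_{L^a}$ for $a\ge1$. As $\xi\in L^2$, it follows that
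\begin{equation}\label{V}
\|V(t)\|_{L^{4/3}}\le C\quad\text{uniformly in }l.
\end{equation}
Wherever $S(v)$ is finite, we also have
\begin{equation}\label{interp}
|v|^{3/2}\le C\,S(v)^{3/4}\big(|y|^{3/2}\big)^{1/4}\le C\,S(v).
\end{equation}

\emph{Step 3.} By (III), $G(s,v^I)=\hat g_yy^I+\hat g_z\cdot z^I+G^I$ with $|G^I|\le C\min(|v^I|,|v^I|^2)$. Let $d\Gamma=\Gamma(\hat g_yds+\hat g_zdB)$ and $\Gamma(0)=1$. Then
\[
\Gamma(s)y^I(s)=\E\Big[\Gamma(t)1_{A_I}\xi+\int_s^t\Gamma G^Id\tau\Big|\F_s\Big].
\]
The variable $\Gamma^*=\sup_{[0,t]}\Gamma\cdot\sup_{[0,t]}\Gamma^{-1}$ has all moments. By \eqref{interp}, the left side of \eqref{L1} is at most $\E[\Gamma^*(|\xi|+CV(t))]$. This is bounded by \eqref{V}.

\emph{Step 4.} By \eqref{Lp} with $a=5/4$ and the conditional H\"older inequality,
\[
|y^I(s)|^{3/2}\le C\,\E[1_{A_I}|\xi|^{5/4}|\F_s]^{6/5}\le C\,\E[1_{A_I}|\xi|^{3/2}|\F_s]\,\kappa_s(I)^{1/5}.
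\]
By \eqref{Rb}, \eqref{interp} and H\"older's inequality, the left side of \eqref{sub} is at most
\[
C\big(\E[\lambda^*V(t)]\big)^{3/4}\Big(\E\int_0^t\lambda^*\sum_{I\in\mathcal I(s)}|y^I(s)|^{3/2}ds\Big)^{1/4}.
\]
The first factor is bounded by \eqref{V}. Inserting the preceding estimate gives \eqref{sub}.
\end{proof}

\begin{lemma}\label{limit}
The series \eqref{Pi} converges absolutely, and
\[
\lim_{l\to\infty}\sum_{I\in\mathcal D_l}\E\int_0^t\mathcal R(s,v^I(s))\,ds=\Pi_t(\pi,\chi).
\]
In particular $\Pi_t(\pi,\chi)$ does not depend on the complete family chosen.
\end{lemma}

\begin{proof}
Fix $j_0$. Call $I\in\mathcal D_l$ \emph{listed at time $s$} if it contains some $\zeta_j$ with $j\le j_0$ and $s_j\le s$. Let $I_l(x)$ be the interval containing $x$, and put $v^{j,l}=v[1_{\{\chi\in I_l(\zeta_j)\}}\xi]$.

The event $\{\zeta_j\in I\}$ belongs to $\F_{s_j}$. By locality, $v^{j,l}=v^I$ on this event during $[s_j,t]$. So the listed intervals contribute
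\begin{equation}\label{listed}
\sum_{j\le j_0}\E\int_{s_j}^t1_{N_j^l(s)}\mathcal R(s,v^{j,l}(s))\,ds,
\end{equation}
where $N^l_j(s)$ is the event that $I_l(\zeta_j)\ne I_l(\zeta_i)$ for all $i<j$ with $s_i\le s$.

As $l\to\infty$, the events $N_j^l(s)$ increase to $N_j(s)$. The terminal values converge in $L^2$ to $1_{\{\chi=\zeta_j\}}\xi$, so $v^{j,l}\to v[1_{\{\chi=\zeta_j\}}\xi]$ in $L^2(ds\otimes P)$. Since $\mathcal R$ is $C\lambda^*$-Lipschitz, \eqref{listed} converges to the $j_0$-th partial sum of \eqref{Pi}. The same argument for $|\mathcal R|$, together with \eqref{sub}, proves absolute convergence.

Let $\mathcal I(s)$ be the family of unlisted intervals. Then $\limsup_l\max_{I\in\mathcal I(s)}\kappa_s(I)$ is at most the largest mass that $\kappa_s$ gives to a point outside $\{\zeta_j:j\le j_0,\ s_j\le s\}$. By completeness, this tends to $0$ as $j_0\to\infty$, for a.e.\ $(s,\omega)$. The function $\lambda^*\E[|\xi|^{3/2}|\F_s]$ is integrable. So \eqref{sub} and dominated convergence show that the contribution of the unlisted intervals vanishes as $l\to\infty$ and then $j_0\to\infty$.
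\end{proof}

\subsection{Differentiability of the performance functional}

It remains to account for the response of the mean field. For $\pi\in\mathcal A_{\mathbb G}$ put
\[
d^\pi=\E[(\Phi,\Psi)(\cdot,\bar W^\pi,\pi)]-\hat\bm,\qquad\varrho(\pi)=\|d^\pi\|_\beta+|\bar Y^\pi(0)-\hat Y(0)| .
\]
The next lemma does not use (III).

\begin{lemma}\label{diff}
Fix $\pi\in\mathcal A_{\mathbb G}$. As $P(A)\to0$, uniformly in $t>0$ and $A\in\G_t$,
\[
J(\pi^{t,A})-J(\hp)=L(\pi^{t,A})-L(\hp)+o\big(\varrho(\pi^{t,A})\big).
\]
\end{lemma}

\begin{proof}
It suffices to consider a sequence $\pi_i=\pi^{t_i,A_i}$ with $\sum_iP(A_i)<\infty$. Then, almost surely, $\pi_i=\hp$ for large $i$.

The process $\hat W$ solves the frozen system for $\pi_i$, with a disturbance bounded by $1_{A_i}|\Xi(\hat W,\pi)-\hat\Xi|$. By \eqref{stab}, $\bar W^{\pi_i}\to\hat W$ in $L^2_\beta$ and $\varrho(\pi_i)\to0$.

In turn, $\bar W^{\pi_i}$ solves \eqref{sys} for $\pi_i$ with the disturbance $-d^{\pi_i}$ in the mean field. So $\Delta_i=W^{\pi_i}-\bar W^{\pi_i}$ satisfies
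\[
\|\Delta_i\|_\beta+|Y^{\pi_i}(0)-\hat Y(0)|\le C\varrho(\pi_i).
\]
Subtract \eqref{idL} from \eqref{idJ}. The terms in $h$ are $o(\varrho(\pi_i))$. What remains is
\[
\E\int_0^\infty\int_0^1\big[\nabla H(s,\bar W^{\pi_i}+\tau\Delta_i,\pi_i)-\nabla\hat H(s)\big]\cdot\Delta_i\,d\tau\,ds .
\]
Every subsequence has a further subsequence along which the bracket tends to $0$ a.e. By \eqref{dom}, it tends to $0$ in $L^2_{-\beta}$. Hence the integral is $o(\varrho(\pi_i))$.
\end{proof}

\begin{theorem}[Necessary maximum principle]\label{main}
Assume (I)--(III), with $U$ and $\mathbb G$ arbitrary. Let $\hp\in\mathcal A_{\mathbb G}$ and $t>0$, and let $\pi\in\mathcal A_{\mathbb G}$ equal $\hp$ on $[0,t]$. Let $\chi$ be a $\G_t$-measurable signal with domain $D$. Then, with $Q_t$ and $\Pi_t$ as in \eqref{Q} and \eqref{Pi},
\begin{equation}\label{var}
\lim_{l\to\infty}\sum_{I\in\mathcal D_l}\big[J(\pi^{t,\{\chi\in I\}})-J(\hp)\big]=\E[1_DQ_t(\pi)]+\Pi_t(\pi,\chi).
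\end{equation}
Consequently, if $\hp$ is optimal, then for all such $t,\pi$ and $\chi$,
\begin{equation}\label{MP}
\E[1_DQ_t(\pi)]+\Pi_t(\pi,\chi)\le0 .
\end{equation}
\end{theorem}

\begin{proof}
Write $\pi^I=\pi^{t,A_I}$. For $s\le t$ we have $|d^{\pi^I}(s)|\le\E|y^I(s)|$. For $s>t$ we have $d^{\pi^I}(s)=\E[1_{A_I}\Theta(s)]$, where
\[
\Theta=(\Phi,\Psi)(\cdot,\bar W^\pi,\pi)-(\hat\Phi,\hat\Psi)\in L^2_\beta .
\]
By Minkowski's inequality and \eqref{L1},
\[
\sum_I\varrho(\pi^I)\le C\sum_I\sup_{s\le t}\E|y^I(s)|+\E\Big[\Big(\int_t^\infty e^{-2\beta s}|\Theta|^2ds\Big)^{1/2}\Big]\le C,
\]
uniformly in $l$. Since $\max_IP(A_I)\to0$, Lemma \ref{diff} lets us replace $J$ by $L$ on the left of \eqref{var}. By \eqref{split},
\[
\sum_I[L(\pi^I)-L(\hp)]=\E[1_DQ_t(\pi)]+\sum_I\E\int_0^t\mathcal R(s,v^I)\,ds .
\]
Lemma \ref{limit} gives \eqref{var}. If $\hp$ is optimal, every summand in \eqref{var} is nonpositive.
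\end{proof}

The proof only uses optimality against switches on events of small probability. The competitor $\pi$ in the conclusion may nevertheless be far from $\hp$.

\begin{corollary}\label{cond}
Assume (I)--(III) and let $\hp$ be optimal. For every $\pi\in\mathcal A_{\mathbb G}$ equal to $\hp$ on $[0,t]$,
\begin{equation}\label{bell}
\E\Big[\lambda(t)\bar Y^\pi(t)+\int_t^\infty F(s,\bar W^\pi,\pi)ds\Big|\G_t\Big]\le\E\Big[\lambda(t)\hat Y(t)+\int_t^\infty\hat F(s)ds\Big|\G_t\Big]
\end{equation}
holds almost surely on $D$ in each of the following cases.
\begin{enumerate}
\item[(i)] $D$ is the domain of a signal for which $\kappa_s$ is a.s.\ atomless for a.e.\ $s<t$.
\item[(ii)] $H$ is convex in $(y,z)$ on $[0,t]$, and $D$ is the complement of the atoms of $\G_t$.
\end{enumerate}
\end{corollary}

\begin{proof}
Every $A\in\G_t$ contained in $D$ is the domain of a signal. In case (i), take the given signal on $A$ and $1$ off $A$; the empty family is complete, so $\Pi_t=0$. In case (ii), $\mathcal R\ge0$, so $\Pi_t\ge0$. In both cases \eqref{MP} gives $\E[1_AQ_t(\pi)]\le0$.
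\end{proof}

In \eqref{bell}, $\lambda(t)$ plays the role of the evolving weight in the theory of recursive contracts \cite{MM}, without any concavity assumption.

\begin{example}
Assume (I)--(III) and let $\hp$ be optimal.
\begin{enumerate}
\item \emph{Noisy observation.} Suppose that $O(t)=B^1(t)+\int_0^t\alpha(s)ds$ is $\G_t$-measurable, with $\alpha$ bounded and predictable. By Girsanov's theorem, $P(O(t)=\zeta)=0$ for every $\F_s$-measurable $\zeta$ with $s<t$. So \eqref{bell} holds on $\Omega$.

\item \emph{Delayed information.} Let $\G_s=\F_{(s-\tau)^+}$ and $t>\tau>0$. Let $\chi$ be a continuous increasing image of $B^1(t-\tau)$ in $(0,1)$. The single forecast $(t-\tau,\chi)$ is complete, and this forecast remains complete when the signal is restricted to any $A\in\G_t$. Then $\Pi_t=\E[1_A\int_{t-\tau}^t\mathcal R(s,v[\xi])ds]$. The computation leading to \eqref{split} turns \eqref{MP} into
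\[
\E[Q_{t-\tau}(\pi)|\G_t]\le0 .
\]

\item \emph{Counting observation.} Let $\mathbb G$ be generated by $N_0(s)=N((0,s]\times E_0)$, where $0<\nu(E_0)<\infty$. On $D=\{N_0(t)\ge1\}$, let $\chi$ be an injective Borel code of the path of $N_0$ on $[0,t]$. If $N_0(s)=0$, then $\kappa_s$ is atomless. Otherwise its only atom is the path with no further jump. The paths stopped at rational times give a complete family, and
\[
\Pi_t(\pi,\chi)=\sum_{i\ge1}\E\int_0^t1_{\{N_0(s)=i\}}\,\mathcal R\big(s,v[1_{\{N_0(t)=i\}}\xi](s)\big)\,ds .
\]
\end{enumerate}
\end{example}

When the controller can toss a coin immediately, the argument of \cite{Pf,HS} combines with Lemma \ref{diff}, and (III) is not needed.

\begin{proposition}\label{atomless}
Assume (I) and (II), and let $\G_t$ be atomless for every $t>0$. If $\hp$ is optimal, then $L(\pi)\le L(\hp)$ for all $\pi\in\mathcal A_{\mathbb G}$.
\end{proposition}

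\begin{proof}
Fix $\pi$ and $\alpha\in(0,1)$. Choose $A_t\in\G_t$ with $P(A_t)=\alpha$, and let $t\downarrow0$. Since $\F_0=\F_{0+}$ is trivial, for every integrable $\eta$,
\[
|\E[1_{A_t}\eta]-\alpha\E\eta|\le\E\big|\E[\eta|\F_t]-\E\eta\big|\to0 .
\]
By \eqref{stab}, $\bar W^{\pi^{t,\Omega}}\to\bar W^\pi$ in $L^2_\beta$, and $\bar Y^{\pi^{t,\Omega}}(0)\to\bar Y^\pi(0)$. The backward equation then gives $\bar Y^{\pi^{t,\Omega}}(t)\to\bar Y^\pi(0)$ in $L^2$.

The frozen solutions for $\pi^{t,A_t}$ are bounded in $L^2_\beta$. So $\E|\bar Y(s)|^2$ is bounded for $s\le1$, and $\bar Y(0)-\E\bar Y(t)\to0$. By the Cauchy--Schwarz inequality, the interval $[0,t]$ contributes nothing in the limit to $L$ or $\varrho$. The form of the frozen solution after time $t$ therefore gives
\[
L(\pi^{t,A_t})-L(\hp)\to\alpha\,(L(\pi)-L(\hp)),\qquad\varrho(\pi^{t,A_t})\to\alpha\varrho(\pi).
\]
By Lemma \ref{diff}, $0\ge\alpha(L(\pi)-L(\hp))+o(\alpha)$. Divide by $\alpha$ and let $\alpha\downarrow0$.
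\end{proof}

\subsection{Sufficient maximum principle}

The following is Arrow's argument \cite{SS}, applied to the mean field. No transversality hypothesis is needed.

\begin{theorem}[Sufficient maximum principle]
Assume (I) and (II). Suppose that $h$ and $\mathcal V(\bm)=\sup_\pi L(\pi,\bm)$ are concave. If $\hp$ maximizes $L(\cdot)$, then $\hp$ is optimal. If $\G_t$ is atomless for all $t>0$, the converse also holds.
\end{theorem}

\begin{proof}
We have $\mathcal V(\hat\bm)=L(\hp)$. Given $\bm$, put $\bm_\epsilon=\hat\bm-\epsilon(\bm-\hat\bm)$. By \eqref{stab}, \eqref{idL} and \eqref{dom},
\[
\mathcal V(\bm_\epsilon)\ge L(\hp,\bm_\epsilon)=\mathcal V(\hat\bm)+o(\epsilon).
\]
Concavity gives $(1+\epsilon)\mathcal V(\hat\bm)\ge\epsilon\mathcal V(\bm)+\mathcal V(\bm_\epsilon)$. Hence $\mathcal V(\bm)\le\mathcal V(\hat\bm)$. Let $\bm$ be the mean field of $W^\pi$. Since $h$ is concave,
\[
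J(\pi)-J(\hp)\le L(\pi,\bm)-L(\hp)\le0 .
\]
The converse is Proposition \ref{atomless}.
\end{proof}

For instance, $\mathcal V$ is concave if the mean field enters only through an additive concave term of $f$. Nothing is then required of the dependence on the state or the control beyond (I) and (II).

\section{Optimal consumption with respect to recursive utility}

Consumers buy a durable good during $(2,3]$ at a rate $\pi(t)\in U=[0,1]$, so that
\[
dX(t)=1_{(2,3]}(t)\pi(t)dt,\qquad X=0\text{ on }[-\delta,0].
\]
The good becomes useful after the delay $\delta$. It has increasing returns and causes congestion through $m(t)=\E[X(t)]$. Its price contains a shock $R=B(2)-B(1)$, where $B$ is one-dimensional.

The controller observes only $B(1)$. Thus $\G_t$ is trivial for $t<1$ and equals $\sigma(B(1))$ for $t\ge1$. Let $T=3+\delta$, and let $x_1$ stand for $X(t-\delta)$. Let $\phi$ be a $C^1$ function with bounded Lipschitz derivative and $\phi(x)=x^2$ on $[-1,1]$. We take $f=0$, $\Psi=0$, $h(y)=y$ and
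\[
g=-1_{(1,2]}(t)\,a_2\phi(z)+1_{(2,3]}(t)\,uR+1_{(T,\infty)}(t)\big(a_1\phi(x_1)-\tfrac12\phi(m)-y\big).
\]
Here $a_2>0$ measures risk aversion, and we assume $0<a:=a_1-a_2<1/2$. Assumptions (I)--(III) hold with $\beta=1/2$.

The total purchase $c=\int_2^3\pi\,dt$ is $\sigma(B(1))$-measurable. Solving the backward equation gives
\[
Y(2)=a_1c^2-\tfrac12(\E c)^2+cR,\qquad Z=c\text{ on }(1,2].
\]
Therefore $J(\pi)=a\,\E[c^2]-\frac12(\E c)^2$. For $A\in\sigma(B(1))$, let $\pi_A$ be a control equal to $1_A$ on $(2,3]$.

\begin{corollary}
\begin{enumerate}
\item[(i)] If $0<P(A)<2a$, then no control $\pi$ with $\operatorname{ess\,sup}\int_2^3|\pi-\pi_A|dt$ small enough improves on $\pi_A$. This covers all short needle variations and all uniformly small variations.
\item[(ii)] Condition \eqref{MP} at $t=2$ forces $\hp=\pi_A$ a.e.\ on $(2,3]$ with $P(A)=a$. These controls are optimal.
\item[(iii)] The optimal controls violate \eqref{MP} if the term $\Pi_t$ is omitted.
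\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\alpha=P(A)$ and $c=1_A+\eta$. Then $\eta\le0$ on $A$ and $\eta\ge0$ off $A$. So
\begin{align*}
J(\pi)-J(\pi_A)&=\E[(2a1_A-\alpha)\eta]+a\E[\eta^2]-\tfrac12(\E\eta)^2\\
&\le-\big(\min(\alpha,2a-\alpha)-a\|\eta\|_\infty\big)\E|\eta| .
\end{align*}

(ii) Let $\hp$ have total purchase $\hat c$, and put $\alpha=\E\hat c$. From \eqref{adj},
\[
\lambda(s)=\exp\big(-2a_2\hat c\,(B(s)-B(1))-2a_2^2\hat c^2(s-1)\big),\qquad1\le s\le2,
\]
and $\theta_m(s)=-\alpha e^{-(s-T)}1_{(T,\infty)}(s)$. For a competitor with total purchase $c$ we have $\xi=a_1(c^2-\hat c^2)+(c-\hat c)R$. Since $\E[\lambda(2)R|\F_1]=-2a_2\hat c$,
\begin{equation}\label{exQ}
\E[Q_2(\pi)|\G_2]=a_1(c^2-\hat c^2)-2a_2\hat c\,(c-\hat c)-\alpha(c-\hat c).
\end{equation}

Take any $D\in\G_2$, and let the signal on $D$ be the normal distribution function evaluated at $B(1)$. A single forecast at time $1$ is complete. On $(1,2]$ the corresponding solution of \eqref{past} has $z=1_D(c-\hat c)$, and $\mathcal R=-a_2\lambda z^2$. Hence
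\[
\Pi_2=-a_2\,\E[1_D(c-\hat c)^2].
\]
Adding this to \eqref{exQ}, condition \eqref{MP} becomes
\[
ac^2-\alpha c\le a\hat c^2-\alpha\hat c\quad\text{a.s., for all }c\in[0,1].
\]
Thus $\hat c\in\{0,1\}$. If $\alpha<a$, then $\hat c=1$ and $\alpha=1$, which is impossible. If $\alpha>a$, then $\hat c=0$ and $\alpha=0$, which is also impossible. So $\alpha=a$.

Finally, $J(\pi)\le a\E c-\frac12(\E c)^2\le a^2/2$ for every $\pi$, with equality for these controls.

(iii) At an optimum, take $D=\{\hat c=0\}$ and $c=1$. On $D$, the right side of \eqref{exQ} equals $a_1-a=a_2>0$.
\end{proof}

\begin{remark}
Some restriction on the atoms of the information is unavoidable. If $\mathbb G$ is trivial in this problem, then $J=(a-\frac12)c^2$, and $\hat c=0$ is optimal. Yet the control with $c=1$ has $L(\pi)-L(\hp)=a>0$.
\end{remark}

\end{document}
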